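# Asymptotically optimal sequential sampling for the distance-based classifier under a common spiked covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider two high-dimensional normal populations with a common covariance matrix, sampled in pairs. We ask how long one must sample before the conditional misclassification rates of the distance-based classifier fall below a given level. Under conditions on the mean difference and on the eigenvalues beyond the second, we find the least expected sample size to first order and give a data-driven stopping rule that attains it. The answer is governed by the harmonic mean of a weighted chi-square variable, whereas the known fixed sample size is governed by its arithmetic mean. With one or two dominant spikes, stopping reduces the order of the sample size.

**Key words and phrases:** Distance-based classifier, HDLSS, Last exit time, Sample size determination, Strongly spiked eigenvalue model.

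## 1. Introduction

In gene expression studies and similar applications, each observation has thousands of coordinates and is expensive to obtain. For such high-dimension, low-sample-size (HDLSS) data, one wants to know how many observations a classifier needs. We study this question for the distance-based classifier when sampling may be stopped in the light of the data.

Throughout, the classes are $\pi_i:N_p(\mu_i,\Sigma)$, $i=1,2$, with $p\ge3$. The matrix $\Sigma$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_p>0$ and orthonormal eigenvectors $h_1,\dots,h_p$. All parameters may depend on $p$. Independent observations $x_{1j}\in\pi_1$ and $x_{2j}\in\pi_2$ arrive in pairs, $j=1,2,\dots$. Let
$$\delta=\mu_2-\mu_1,\qquad \Delta=\|\delta\|^2>0,\qquad \omega^2=\delta^T\Sigma\delta,\qquad \tau_k^2=\sum_{j\ge k}\lambda_j^2 .$$
Following Aoshima and Yata (2018), we speak of the non-strongly spiked eigenvalue (NSSE) model when $\lambda_1/\tau_1\to0$, and of the strongly spiked eigenvalue (SSE) model when $\liminf\lambda_1/\tau_1>0$.

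Chan and Hall (2009) and Aoshima and Yata (2014) studied a bias-corrected distance-based classifier. The latter proved its asymptotic normality under the NSSE model. They derived a sample size proportional to $\mathrm{tr}(\Sigma^2)/\Delta^2$ and estimated it by a two-stage procedure. Ishii (2017) showed that under one dominant spike the limit is instead a product of two independent normal variables. Aoshima and Yata (2019) changed the classifier by removing estimated spiked directions. Nakayama (2026) showed that spikes also degrade the support vector machine. Sequential training of classifiers was considered in another setting by Fu et al. (2005).

In Ishii's product, one factor comes from the individual to be classified. The other comes from the training sample, and it keeps changing while the sample grows. One could therefore keep the classifier as it is and wait until the second factor is small. How long is the wait?

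In this paper we answer this question under assumptions (A-i) to (A-iii) of Section 3. Let
$$Q=\sum_{j=1}^p\lambda_j^2U_j^2,\qquad H=\frac1{E(Q^{-1})},\tag{1.1}$$
where the $U_j$ are i.i.d. $N(0,1)$. We show that the harmonic mean $H$ takes the place of $E(Q)=\mathrm{tr}(\Sigma^2)$ in the sample size.

**Remark 1.1.** The proof uses time inversion of Brownian motion, the last exit formula of Chung (1973), and Newton's theorem that an ellipsoidal shell has constant potential inside. For Brownian motion started at the centre of a ball, the law of the last exit time is due to Getoor (1979). Hjort and Fenstad (1992) studied the *last* time an estimator is inaccurate. Our problem concerns the *first* time a classifier is accurate, and the eigenvalues may have different orders.

## 2. Distance-based classifier

Let $\bar x_{in}$ and $S_{in}$ be the sample mean and the unbiased sample covariance matrix of the first $n\ge2$ observations from $\pi_i$. Put
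$$d_n=\bar x_{2n}-\bar x_{1n},\qquad c_n=\frac{\mathrm{tr}(S_{2n})-\mathrm{tr}(S_{1n})}{2n}.$$
The classifier assigns a new individual $x_0$ to $\pi_1$ if
$$\Big(x_0-\frac{\bar x_{1n}+\bar x_{2n}}2\Big)^Td_n+c_n<0,\tag{2.1}$$
and to $\pi_2$ otherwise. Let $\sigma_n^2=d_n^T\Sigma d_n$ and $\zeta_n=(\bar x_{1n}+\bar x_{2n}-\mu_1-\mu_2)/2$. Given the training sample, the misclassification rate for $\pi_i$ is
$$e_n(i)=\Phi\Big(-\frac{\delta^Td_n/2+(-1)^i(c_n-\zeta_n^Td_n)}{\sigma_n}\Big),\tag{2.2}$$
where $\Phi$ is the standard normal distribution function. Write $e_n=\max\{e_n(1),e_n(2)\}$. Fix $\alpha\in(0,1/2)$ and define $z>0$ by $\Phi(-z)=\alpha$.

We recall two approximations for nonrandom $n\to\infty$, for comparison only. Both require $\omega^2$ to be negligible beside $\tau_1^2/n$. Under the NSSE model, Aoshima and Yata (2014) obtained $E\{e_n(i)\}=\Phi\{-\Delta\sqrt{n/8}/\tau_1\}+o(1)$. This leads to the sample size
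$$n_A=8z^2\,\mathrm{tr}(\Sigma^2)/\Delta^2 .\tag{2.3}$$
When $\tau_2=o(\lambda_1)$, Ishii (2017) obtained $E\{e_n(i)\}=P\{U_1U_2\le-\Delta\sqrt{n/8}/\lambda_1\}+o(1)$. This changes the constant in (2.3) but not its order.

## 3. Sequential sample size under an SSE model

Let
$$r=\frac{\Delta}{2z},\qquad \rho=\frac{\tau_1}{\Delta},\qquad K=\frac{\tau_3^4}{\tau_1\tau_2\Delta^2},$$
and let $m$ be a nonrandom pilot sample size. We consider the following assumptions as $p\to\infty$.

**(A-i)** $\limsup\omega/r<1$.

**(A-ii)** $\rho\to\infty$, and $K/(\log\rho)^a\to\infty$ for every fixed $a$.

**(A-iii)** $m\le\rho^{2/3}$, and $m/(\log\rho)^a\to\infty$ for every fixed $a$.

Assumption (A-i) says that the error rate with known means, $\Phi\{-\Delta/(2\omega)\}$, stays strictly below $\alpha$. If $\tau_3\asymp\tau_1$, as under the NSSE model or with three comparable leading spikes, (A-ii) says only that $n_A\to\infty$. Otherwise it limits how far the first two eigenvalues may exceed the rest.

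Let $S_n=(S_{1n}+S_{2n})/2$ and $\nu=2n-2$, and let $\hat\lambda_1$ be the largest eigenvalue of $S_n$. Using the noise-reduction estimator $\tilde\lambda_1$ of Yata and Aoshima (2012), define
$$\tilde\lambda_1=\hat\lambda_1-\frac{\mathrm{tr}(S_n)-\hat\lambda_1}{\nu-1},\qquad \tilde\Delta_n=\|d_n\|^2-\frac2n\{\mathrm{tr}(S_n)-\tilde\lambda_1\}.$$
The first eigenvalue is left out of the bias correction because we stop at times when $d_n$ has little component along a strong spike. The stopping rule is
$$N=\inf\{n\ge m:\ z(d_n^TS_nd_n)^{1/2}+|c_n|\le\tilde\Delta_n/2\}.\tag{3.1}$$
It requires neither the number of spikes nor their directions. We compare it with the unobservable time
$$N_*=\inf\{n\ge2:\ e_n\le\alpha\}.$$

**Lemma 3.1.** *We have $H\le\tau_1^2$ and, with absolute constants,*
$$H\asymp\frac{\tau_1\tau_2}{1+\log(\tau_2/\tau_3)}.$$

Let $v=\Sigma^{1/2}\delta$, so that $\|v\|=\omega$. After enlarging the probability space, there is a Brownian motion $B_t$ with covariance matrix $2t\Sigma^2$ such that $\Sigma^{1/2}d_n=v+B_n/n$ for all $n$. In particular, $\sigma_n=\|v+B_n/n\|$. For $s>\omega$, put
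$$T_s=\inf\{t>0:\ \|B_t+tv\|\le st\}.$$

**Lemma 3.2.** *Let $G\sim N_p(0,\Sigma^2)$, $Q=\|G\|^2$ and $\theta=G/\|G\|$. Define $a_\pm>0$ by $\|v\pm a_\pm\theta\|=s$. For every measurable $f\ge0$,*
$$E\{f(T_s)\}=E\Big\{\frac HQ\,\frac{2a_+}{a_++a_-}\,f\Big(\frac{2Q}{a_+^2}\Big)\Big\}.\tag{3.2}$$
*In particular, $E(T_s)=2H/(s^2-\omega^2)$.*

Accordingly, let
$$n_H=E(T_r)=\frac{8z^2H}{\Delta^2-4z^2\,\delta^T\Sigma\delta}.\tag{3.3}$$
Define the law of a variable $Q^\circ$ by $E\{f(Q^\circ)\}=H\,E\{f(Q)/Q\}$. Our main result is the following.

**Theorem 3.1.** *Assume (A-i) to (A-iii). The following hold as $p\to\infty$.*

*(i) For every fixed $\gamma>0$,*
$$P(e_N>\alpha+\gamma)=o(H/\tau_1^2).\tag{3.4}$$
*In particular, $E\{e_N(i)\}\le\alpha+o(1)$ for $i=1,2$.*

*(ii) $E(N)/n_H\to1$, $E|N-N_*|=o(n_H)$, and $N/N_*\to1$ in probability.*

*(iii) Every random sample size $N'\ge2$ satisfying (3.4) for every $\gamma>0$ has $\liminf E(N')/n_H\ge1$. This holds even if $N'$ depends on the parameters and on future observations.*

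*(iv) If also $\omega=o(\Delta)$, the Lévy distance between the laws of $\log\{\Delta^2N/(8z^2)\}$ and $\log Q^\circ$ tends to zero.*

**Corollary 3.1.** *Assume (A-i) to (A-iii) and $\omega=o(\Delta)$. Let $Y=\Delta^2N/(8z^2)$.*

*(a) Under the NSSE model, $E(N)/n_A\to1$. Under the SSE model, $\limsup E(N)/n_A<1$.*

*(b) Suppose that $\lambda_1=\cdots=\lambda_k=\lambda$ for a fixed $k$, and that $b=\tau_{k+1}$ satisfies $b=o(\lambda)$ and $\lambda_{k+1}=o(b)$. Then the following hold, where $\mathcal C$ is a standard Cauchy variable.*

| Spikes | $E(Y)$ is asymptotic to | Limit in distribution |
|---|---|---|
| $k=1$ | $\sqrt{2/\pi}\,\lambda b$ | $Y/b^2\Rightarrow1+\mathcal C^2$ |
| $k=2$ | $\lambda^2/\log(\lambda/b)$ | $\log(Y/b^2)/\log(\lambda^2/b^2)\Rightarrow\mathrm{Uniform}(0,1)$ |
| $k\ge3$ | $(k-2)\lambda^2$ | $Y/\lambda^2\Rightarrow\chi^2_{k-2}$ |

On the scale of $Y$, the size (2.3) is asymptotic to $k\lambda^2$. Thus, for $k\ge3$, stopping saves the cost of exactly two spikes.

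**Remark 3.1.** Under (A-i), a nonrandom sample size $n=o(\rho^2)$ does no better than guessing. Indeed, $\delta^Td_n=O_P(\Delta)$, while $\sigma_n/\Delta\to\infty$ in probability by (A.2) below. Hence $e_n(1)+e_n(2)\to1$ in probability. In contrast, Theorem 3.1 and Lemma 3.1 give $E(N)=o(\rho^2)$ whenever $\tau_3=o(\tau_1)$.

For example, take $\lambda_1=p^{3/4}$, $\lambda_2=\cdots=\lambda_p=1$, $\delta\perp h_1$ and $\Delta=p^{1/3}$. Then $K\asymp p^{1/12}$. A fixed sample size must be at least of order $p^{5/6}$. The rule (3.1) has mean of order $p^{7/12}$ and is of order $p^{1/3}$ in probability.

**Remark 3.2.** When $\tau_3\asymp\tau_1$, (3.4) just means $e_N\le\alpha+o_P(1)$. For $k=1$ in Corollary 3.1, the mean is carried by rare long runs. Truncating them lowers the mean while keeping the failure probability $o(1)$, so a rate is needed in (iii).

For $k=1$, the limit law also shows that (A-ii) cannot be weakened by more than logarithmic factors. Under (A-i) and $\rho\to\infty$, (2.2), (A.2) and (A.6) give, for fixed $A$,
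$$P(N_*\le A\tau_3^2/\Delta^2)\le CA^2K(\log\rho)^4+o(1).$$
Hence $N_*$ does not follow that limit law when $K(\log\rho)^4\to0$.

**Remark 3.3.** The optimality in Theorem 3.1 is among sample sizes for the classifier (2.1). A different classifier, such as that of Aoshima and Yata (2019), may need fewer observations. We do not treat non-normal populations or unequal covariance matrices.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $p$ or $n$.

**Proof of Lemma 3.1.** Jensen's inequality gives $H\le\tau_1^2$. Let
$$\psi(t)=E(\mathrm e^{-tQ})=\prod_j(1+2t\lambda_j^2)^{-1/2}.$$
Choosing distinct indices one at a time shows that the $k$th elementary symmetric polynomial of the $\lambda_j^2$ is at least $\tau_1^2\cdots\tau_k^2/k!$. Since $P(Q\le x)\le\mathrm e\,\psi(1/x)$, we obtain for $k=1,2,3$
$$\psi(t)\le\frac{Ct^{-k/2}}{\tau_1\cdots\tau_k},\qquad P(Q\le x)\le\frac{Cx^{k/2}}{\tau_1\cdots\tau_k}.\tag{A.1}$$
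Shifting a centred normal vector cannot increase the probability of a centred ball (Anderson, 1955). Therefore
$$P(\sigma_n\le y)\le P(Q\le ny^2/2)\le\frac{C(ny^2)^{k/2}}{\tau_1\cdots\tau_k},\qquad k=1,2,3.\tag{A.2}$$

Now $1/H=\int_0^\infty\psi(t)\,dt$. For an upper bound, split the integral at $\tau_2^{-2}$ and $\tau_3^{-2}$ and use $k=1,2,3$ in turn. For a lower bound, integrate
$$\psi(t)\ge\frac{\exp(-t\tau_3^2)}{\{(1+2t\lambda_1^2)(1+2t\lambda_2^2)\}^{1/2}}\ge\frac{c}{t\tau_1\tau_2}$$
over $\tau_2^{-2}\le t\le\mathrm e\tau_3^{-2}$. ∎

**Proof of Lemma 3.2.** The process $X_u=v+uB_{1/u}$ is a Brownian motion with covariance matrix $2u\Sigma^2$, started at $v$. It is transient, and $1/T_s$ is its last time in the ball $\|x\|\le s$. Let $p_u(x,y)$ be its transition density. Let $\kappa$ be $H/s$ times surface measure on the sphere $\|y\|=s$.

Fix $x$ with $\|x\|<s$, and define $a_\pm$ with $x$ in place of $v$. Parametrize the sphere by $y=x+a_+\theta$. Since $\theta^Ty=(a_++a_-)/2$, the surface element is $2sa_+^{p-1}(a_++a_-)^{-1}d\theta$. Also $p_u(x,y)=(2u)^{-p/2}\varphi(a_+\theta/\sqrt{2u})$, where $\varphi$ is the density of $G$. The substitution $w=a_+/\sqrt{2u}$ gives
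$$\begin{aligned}\int_0^\infty\!\!\int f(u)p_u(x,y)\,\kappa(dy)\,du&=\iint\frac H{w^2}\frac{2a_+}{a_++a_-}f\Big(\frac{a_+^2}{2w^2}\Big)\varphi(w\theta)w^{p-1}\,dw\,d\theta\\&=E\Big\{\frac HQ\frac{2a_+}{a_++a_-}f\Big(\frac{a_+^2}{2Q}\Big)\Big\}.\end{aligned}\tag{A.3}$$
Replacing $G$ by $-G$ exchanges $a_+$ and $a_-$. Taking $f=1$ therefore shows that the potential
$$\Psi(x)=\int_0^\infty\!\!\int p_u(x,y)\,\kappa(dy)\,du$$
equals $1$ inside the ball.

As a single-layer potential, $\Psi$ is continuous, harmonic for $X$ outside the ball, and zero at infinity. By optional stopping, $\Psi(x)$ is the probability of hitting the ball from $x$. The Markov property yields
$$P(1/T_s\ge u)=E\{\Psi(X_u)\}=\int_u^\infty\!\!\int p_t(v,y)\,\kappa(dy)\,dt .$$
Together with (A.3), this proves (3.2). Finally, the same symmetry and $a_+a_-=s^2-\omega^2$ give
$$E(T_s)=2H\,E\Big\{\frac{a_+^{-1}+a_-^{-1}}{a_++a_-}\Big\}=\frac{2H}{s^2-\omega^2}.\qquad∎$$

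**Proof of Theorem 3.1.** We take $p$ sufficiently large throughout. Put
$$L=(\log\rho)^2,\quad L_n=\{\log(\rho+n)\}^2,\quad n_0=\tau_3^2/\Delta^2,\quad n_1=\lceil n_0/L\rceil,\quad M=\lceil L^3\rho^2\rceil .$$
From the definitions, $K\le n_0\le\rho^2$, $K\rho\le n_0^{3/2}$ and $K^{1/2}\tau_2/\Delta\le n_0$. Hence $L^3\le m\le n_1\le n_0$. By (A-i) and Lemma 3.1,
$$n_H\asymp H/\Delta^2,\qquad n_H\ge c\max\{n_0,\ \tau_1\tau_2/(L\Delta^2)\}.\tag{A.4}$$
We have $L_n\le CL$ for $n\le M$, and $L_n\le L_{n'}\{1+\log(n/n')\}^2$ for $n\ge n'$. Thus, uniformly in the stated ranges,
$$\begin{gathered}L_nn^{-1/2}=o(1)\quad(n\ge L^3),\qquad L_n\tau_1n^{-1/2}=o(\Delta)\quad(n\ge M),\\ L_n(\tau_2n^{-1}+\tau_1n^{-3/2})=o(\Delta)\quad(n\ge n_1).\end{gathered}\tag{A.5}$$

Call an event *negligible* if its probability is $O(\rho^{-a})$ for every $a$. A polynomial $Z$ of degree at most two in normal variables satisfies $\|Z\|_{L^q}\le(q-1)\|Z\|_{L^2}$ for $q\ge2$ (Janson, 1997, Theorem 5.10). By Minkowski's and Markov's inequalities, a vector $Z$ of such polynomials obeys
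$$P\{\|Z\|>t(E\|Z\|^2)^{1/2}\}\le\exp(-t/\mathrm e),\qquad t\ge2\mathrm e.\tag{$*$}$$

*Step 1: Uniform approximations.* We claim that for each $n\ge2$ there is an event $\mathcal E_n$, with $P(\mathcal E_n^c)\le C\exp(-L_n/\mathrm e)$, on which
$$|\delta^Td_n/\Delta-1|+|d_n^TS_nd_n/\sigma_n^2-1|+|\zeta_n^Td_n|/\sigma_n\le CL_nn^{-1/2},\tag{A.6}$$
$$|c_n|\le CL_n\tau_1n^{-3/2},\qquad\sigma_n\le\omega+CL_n\tau_1n^{-1/2},\tag{A.7}$$
$$-CL_n\Big(\frac\Delta{\sqrt n}+\frac{\tau_2}n\Big)\le\tilde\Delta_n-\Delta\le CL_n\Big(\frac{\Delta+\sigma_n}{\sqrt n}+\frac{\tau_3}n\Big).\tag{A.8}$$
Since $d_n$ is independent of $(S_n,\zeta_n)$, we have
$$\delta^Td_n\sim N(\Delta,2\omega^2/n),\qquad d_n^TS_nd_n/\sigma_n^2\sim\chi_\nu^2/\nu,\qquad\zeta_n^Td_n/\sigma_n\sim N(0,1/(2n)).$$
Also $E(c_n^2)=\tau_1^2/\{n^2(n-1)\}$ and $E\|B_n/n\|^2=2\tau_1^2/n$. So $(*)$ gives (A.6) and (A.7).

For (A.8), write $d_n-\delta=\sqrt{2/n}\sum_j\lambda_j^{1/2}U_jh_j$ and $V=\mathrm{tr}(S_n)-\tilde\lambda_1$. Then
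$$\tilde\Delta_n-\Delta=2\delta^T(d_n-\delta)+\frac2n\Big(\sum_j\lambda_jU_j^2-V\Big).$$
Let $t_k=\sum_{j\ge k}\lambda_j$. There are i.i.d. vectors $y_j\sim N_\nu(0,I)$ such that $S_n$ has the same nonzero eigenvalues as $D_1$, where $D_k=\nu^{-1}\sum_{j\ge k}\lambda_jy_jy_j^T$. Consequently,
$$V=\frac\nu{\nu-1}\min_{\|u\|=1}\{\mathrm{tr}(D_1)-u^TD_1u\}.$$
The trace and the Frobenius norm of $D_k-\nu^{-1}t_kI$ both have second moment at most $2\tau_k^2$. We may therefore require that they be at most $CL_n\tau_k$ on $\mathcal E_n$, for $k=2,3$. The choice $u=y_1/\|y_1\|$ removes the term $j=1$ and bounds $V$ from above. Replacing $D_1$ by $D_3$ bounds $V$ from below. We get
$$t_3-CL_n\tau_3\le V\le t_2+CL_n\tau_2 .$$
We may also require $|\sum_{j\ge k}\lambda_jU_j^2-t_k|\le CL_n\tau_k$ for $k=2,3$, and $|U_1|,|U_2|\le L_n$. For $j=1,2$, we then have
$$0\le\frac2n\lambda_jU_j^2\le\sqrt{2/n}\,|U_j|\,\|\Sigma^{1/2}(d_n-\delta)\|\le CL_nn^{-1/2}(\sigma_n+\omega).$$
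This proves (A.8).

*Step 2: Premature stopping, and proof of (i).* Let $F$ be the union of the negligible event $\bigcup_n\mathcal E_n^c$ and the two events
$$\{\sigma_n\le L_n^2\tau_3/n\ \text{ for some }n\ge m\},\qquad\{\sigma_n\le L^2\Delta/\sqrt n\ \text{ for some }2\le n\le L^3\}.$$
By (A.2) with $k=3$ and $k=2$, their probabilities are at most $CL^6m^{-1/2}\tau_2/\tau_1$ and $CL^7K^{-1}\tau_2/\tau_1$, respectively. Since $H/\tau_1^2\ge c\tau_2/(L\tau_1)\ge c/(L\rho)$, we obtain
$$P(F)=o(L^{-3}H/\tau_1^2),\qquad MP(F)=o(n_H).\tag{A.9}$$

For the rest of this step we work outside $F$, where all $o(\cdot)$ terms are uniform. For $n\ge m$ we have $L_n\tau_3/n=o(\sigma_n)$. So (3.1), (A.6) and (A.8) give $\sigma_N\le\{1+o(1)\}r$.

By (2.2), $e_n\le\alpha$ implies $2z\sigma_n\le\delta^Td_n$, and hence $\sigma_n\le r(1+CL_nn^{-1/2})$. Outside $F$ this is impossible for $n\le L^3$. Thus $N_*>L^3$, and
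$$\max(\sigma_N,\sigma_{N_*})\le\{1+o(1)\}r.\tag{A.10}$$
(Both times are finite outside $F$, by (A.11) below.)

If $N\ge n_1$, then (A.5) to (A.7) and (A.10) show that the numerator in (2.2) at $n=N$ is $\Delta/2+o(\Delta)$. By (A.10), it is at least $\{z-o(1)\}\sigma_N$.

If $N<n_1$, then $\Delta/\sqrt N\le\tau_3/N$. So (A.6) and (A.8) give $\tilde\Delta_N\le\delta^Td_N+o(\sigma_N)$. By (3.1) and (A.6), the numerator is again at least $\{z-o(1)\}\sigma_N$.

Hence $e_N\le\alpha+o(1)$ outside $F$, and (i) follows from (A.9).

*Step 3: From continuous time to integer times.* Fix a small $\epsilon>0$ with $\limsup\omega/r<1-3\epsilon$, and put $s=(1-3\epsilon)r$. Constants may now depend on $\epsilon$. By (A.5) to (A.8),
$$\text{on }\mathcal E_n,\quad n\ge n_1\ \text{ and }\ \sigma_n\le(1-\epsilon)r\quad\text{imply}\quad\max(N,N_*)\le n.\tag{A.11}$$
Let $T'=\inf\{t\ge n_1:\|B_t+tv\|\le st\}$. For $n\ge M$, (A.7) gives $\sigma_n\le s$ on $\mathcal E_n$. Summing $P(\mathcal E_n^c)$ over $n\ge M$ yields
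$$E[\{\max(N,N_*,T')-M\}^+]=o(1).\tag{A.12}$$

By (A.1), $E\{Q^{-1}1(Q\le x)\}\le C\sqrt x/(\tau_1\tau_2\tau_3)$. Since $H\le C\tau_1\tau_2$ and $a_+\le2s$, (3.2) gives
$$P(T_s\le t)\le C\sqrt{t/n_0}.\tag{A.13}$$
If $T_s\ge n_1$, then $T'=T_s$. In any case, the triangle inequality shows that $T'-T_s$ is at most the copy of $T'$ computed from $B_{T_s+t}-B_{T_s}$. By the strong Markov property,
$$E(T'-T_s)\le P(T_s<n_1)E(T').$$
Here $E(T')<\infty$, $E(T_s)\asymp n_H$ and $P(T_s<n_1)\to0$. Therefore
$$P(T'\ne T_s)\to0,\qquad E(T'-T_s)=o(n_H).\tag{A.14}$$

Rounding $T'$ up is not enough, since one step along $h_1$ may jump across the whole stopping region. Let $\beta_t=B_{T'+t}-B_{T'}$, and let $g$ be the fractional part of $T'$. The Brownian motion $\beta$ is independent of $g$. Put $\eta=\epsilon r$, $R=\eta n_1$ and
$$J=\min\{j\ge2:\ \|\beta_{j-g}\|\le2R+\eta j\}.$$
For the integer $n=\lfloor T'\rfloor+J\ge n_1+J$, we have $n\sigma_n\le sn+2R+\eta J\le(1-\epsilon)rn$. By (A.11),
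$$\max(N,N_*)\le T'+J\quad\text{outside }F.\tag{A.15}$$
We claim that for integers $n_1\le\ell\le M$,
$$P(J>\ell)\le\frac{CL^{11}}K\min\Big\{1,\frac{\tau_2}{\Delta\sqrt\ell}\Big\}.\tag{A.16}$$
The right side exceeds a fixed negative power of $\rho$, so negligible events can be absorbed in it.

We first bound
$$q(\ell)=P(\|\beta_j\|>R+\eta j\ \text{ for all }2\le j\le\ell).$$
The argument adapts the classical relation between the range of a random walk and its escape probability (Dvoretzky and Erdős, 1951). Call an even integer $i\in[0,\ell]$ *free* if $\|\beta_{i+j}-\beta_i\|>R+\eta j$ for all $2\le j\le\ell$. The expected number of free indices is at least $\ell q(\ell)/2$. Any two free indices $i<i'$ satisfy
$$\|\beta_{i'}-\beta_i\|>R+\eta(i'-i).\tag{A.17}$$
Use coordinates along $h_1,\dots,h_p$, and let $\beta^{[k]}$ consist of coordinates $k,\dots,p$. By $(*)$, outside a negligible event,
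$$\|\beta^{[k]}_{i'}-\beta^{[k]}_i\|\le2L\tau_k\sqrt{i'-i}\qquad(0\le i<i'\le M,\ k=1,2,3).\tag{A.18}$$
Cut the first two coordinate axes into intervals of length $R/4$. Note that $R\ge c\tau_3^2/(L\Delta)$ and $\Delta\sqrt\ell\ge\tau_3/\sqrt L$. We count the free indices under (A.18).

1. The first coordinates of $\beta_0,\dots,\beta_\ell$ occupy at most $CL^2\tau_1\Delta\sqrt\ell/\tau_3^2$ intervals.
2. If two free indices share the first interval, (A.17) and (A.18) with $k=2$ give $\sqrt{i'-i}\le2L\tau_2/\eta$. Their second coordinates thus differ by at most $2L\tau_2\min(\sqrt\ell,2L\tau_2/\eta)$. So the free indices with a given first interval occupy at most $CL^3\tau_2\min(\Delta\sqrt\ell,\tau_2)/\tau_3^2$ second intervals.
3. If two free indices share both intervals, then $R/2+\eta(i'-i)<2L\tau_3\sqrt{i'-i}$. This forces $cn_0/L^4\le i'-i\le CL^2n_0$. So at most $CL^6$ free indices share both intervals.

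Multiplying the three counts and dividing by $\ell/2$ bounds $q(\ell)$ by the right side of (A.16).

Now condition on $g$. Outside a negligible event, $\|\beta^{[2]}_{j-g}-\beta^{[2]}_j\|\le2L\tau_2$ for all $2\le j\le M$. This is at most $R$, because $R\ge cK^{1/2}\tau_2/L$. The first coordinate is independent of $\beta^{[2]}$. The law of its values at times $j-g$, $j\ge2$, has density at most $\sqrt2$ with respect to the law of its values at times $j\ge2$. Indeed, the increments have the same law, and the initial normal densities have ratio at most $\sqrt{2/(2-g)}$. Hence $P(J>\ell)\le\sqrt2\,q(\ell)$ up to a negligible term. This proves (A.16).

For $\ell>M$, $(*)$ and (A.5) give $P(J>\ell)\le P(\|\beta_{\ell-g}\|>\eta\ell)\le\exp(-L_\ell/\mathrm e)$. Summing over $\ell$ and using (A.4), we obtain
$$P(J>n_1)\to0,\qquad E(J)\le n_1+\frac{CL^{13}}K\,\frac{\tau_1\tau_2}{\Delta^2}+o(1)=o(n_H).\tag{A.19}$$

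*Step 4: Proof of (ii) and (iv).* Put $s'=(1+\epsilon)r$. By (A.10) and (A.15), outside $F$ the three variables $N$, $N_*$ and $T_r$ all lie in $[T_{s'},T'+J]$.

Lemma 3.2 and (A-i) give $E(T_s-T_{s'})\le C_0\epsilon n_H$, where $C_0$ does not depend on small $\epsilon$. By (A.9) and (A.12), the event $F$ contributes $o(n_H)$ to the means of $N$, $N_*$ and $T_r$. Using (A.14) and (A.19), and then letting $\epsilon\to0$, we get
$$E|N-T_r|+E|N_*-T_r|=o(n_H).\tag{A.20}$$
This proves the first two claims of (ii).

Next, (A.13) gives $n_1/T_s\to0$ in probability. Hence $(T'+J)/T_s\to1$ in probability, by (A.14) and (A.19). From (3.2) and the symmetry $G\mapsto-G$,
$$E(\log T_s)=E\{\log(2Q^\circ/r^2)\}-E\Big\{\frac HQ\,\frac{4a_+}{a_++a_-}\log\frac{a_+}r\Big\}.$$
Here $a_\pm=\{s^2-\omega^2+(v^T\theta)^2\}^{1/2}\mp v^T\theta$. By (A-i), for $s/r$ near $1$ the ratios $a_\pm/r$ are bounded away from $0$ and $\infty$, and they are Lipschitz in $s/r$, uniformly in $\theta$ and $p$. Since $E(H/Q)=1$, the nonnegative variable $\log(T_s/T_{s'})$ has mean at most $C_0\epsilon$, after enlarging $C_0$. By Markov's inequality, letting $\epsilon\to0$ shows that $N/T_r$ and $N_*/T_r$ tend to $1$ in probability. This completes (ii).

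If $\omega=o(\Delta)$, then $a_\pm/r\to1$ uniformly when $s=r$. So (iv) follows from (3.2) and $N/T_r\to1$.

*Step 5: Proof of (iii).* Take $\alpha'=\alpha+\gamma<1/2$, and define $r'$ and $N_*'$ at level $\alpha'$. The assumptions also hold at this level. Outside $D=\{e_{N'}>\alpha'\}$ we have $N'\ge N_*'$. By (A.20),
$$E(N')\ge E(T_{r'})-E(T_{r'}1_D)-o(n_H).$$
Formula (3.2) gives $E(T_{r'}^2)\le CH\tau_1^2/\Delta^4$. Since $P(D)=o(H/\tau_1^2)$, the Cauchy–Schwarz inequality gives $E(T_{r'}1_D)=o(n_H)$. Finally,
$$E(T_{r'})/n_H=(r^2-\omega^2)/(r'^2-\omega^2),$$
which tends to $1$ as $\gamma\to0$, uniformly in large $p$, by (A-i). ∎

**Proof of Corollary 3.1.** By Theorem 3.1, $E(Y)\sim H$ and $E(N)/n_A\sim H/\tau_1^2$. It suffices to evaluate $H$ and to find the limit laws of $Q^\circ$.

If $\tau_3\asymp\tau_1$, then $\tau_1^2/Q$ is uniformly integrable by (A.1). Under the NSSE model, $\mathrm{Var}(Q)\le2\lambda_1^2\tau_1^2=o(\tau_1^4)$, so $H/\tau_1^2\to1$. In general, the Cauchy–Schwarz and Jensen inequalities give
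$$\frac{\tau_1^2}H-1=E\Big\{\frac{(Q-\tau_1^2)^2}{Q\tau_1^2}\Big\}\ge\frac{(E|Q-\tau_1^2|)^2}{\tau_1^4}\ge\frac{\lambda_1^4}{\tau_1^4}(E|U_1^2-1|)^2 .$$
This proves (a).

For $k\ge3$ we have $Q/\lambda^2\Rightarrow\chi_k^2$. Dividing the $\chi_k^2$ density by its argument gives $1/(k-2)$ times the $\chi^2_{k-2}$ density. Uniform integrability then proves the last row of (b).

For $k\le2$ we use $E(\mathrm e^{-tQ^\circ})=H\int_t^\infty\psi(u)\,du$. Write
$$\psi(u/b^2)=(1+2u\lambda^2/b^2)^{-k/2}\,\bar\psi(u).$$
Then $\bar\psi(u)\to\mathrm e^{-u}$. Applying (A.1) to $\lambda_{k+1},\dots,\lambda_p$ gives $\mathrm e^{-u}\le\bar\psi(u)\le\min(1,Cu^{-3/2})$.

For $k=1$ and $y\ge0$, dominated convergence gives
$$\lambda b\int_{y/b^2}^\infty\psi(t)\,dt\to\int_y^\infty\frac{\mathrm e^{-u}}{\sqrt{2u}}\,du=\sqrt{\pi/2}\;E\{\mathrm e^{-y(1+\mathcal C^2)}\}.$$
The case $y=0$ evaluates $H$, and the case $y>0$ identifies the limit law.

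For $k=2$, the bounds on $\bar\psi$ give, uniformly in $b^2\le x\le\lambda^2$,
$$2\lambda^2\int_{1/x}^\infty\psi(t)\,dt=\log(x/b^2)+O(1).$$
Also $\int_0^{1/\lambda^2}\psi(t)\,dt\le\lambda^{-2}$. Hence $H\sim\lambda^2/\log(\lambda/b)$. With $x_y=b^2(\lambda/b)^{2y}$ for $0<y<1$, we get $E\{\exp(-Q^\circ/x_y)\}\to y$. Since $x_{y'}/x_y\to\infty$ whenever $y'>y$, it follows that $P(Q^\circ\le x_y)\to y$. ∎
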